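# THE LEAST NUMBER OF PARAMETERS IN THE SCALARIZATION OF LINEAR SEMI-INFINITE VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Brosowski and da Silva scalarized linear semi-infinite vector optimization problems with $r$ independent objective functions by means of a linear parameter space of dimension $r-1$. We determine how far this dimension can be lowered when $r\ge2$. We consider scalarizations by linear semi-infinite problems which satisfy the Slater condition and serve all closed convex feasible sets at once. If finitely many auxiliary variables are admitted, the least dimension is $\lceil r/2\rceil$, both for affine and for locally Lipschitz dependence on the parameter. Without auxiliary variables it is $r-1$ for $C^{1,1}$ dependence, and $\lfloor\alpha(r-1)/2\rfloor+1$ for dependence of Hölder order $0<\alpha<2$.*

## 1. INTRODUCTION

A vector optimization problem is usually treated by means of a parametric family of scalar problems, and one would like this family to have few parameters. Brosowski, da Silva [5, Theorem 4.15], extending work of Brosowski, Conci [4], showed that a linear parameter space of dimension $\min(N-1,e-1)$ suffices for linear semi-infinite problems in $\mathbb R^N$ with $e$ objective functions. We ask for the least possible dimension, in the following setting.

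Let $K_0\subset\mathbb R^N$ be a closed convex cone with non-empty interior and with dual cone $K_0^*$. We put
$$r:=\dim\operatorname{span}K_0^*,\qquad n:=r-1,$$
and always assume $r\ge2$. For a line-free cone we have $r=N$. If $K_0$ is defined by $e$ linear objective functions, then $r$ is their rank, so that $r\le\min(N,e)$. Fix $\gamma_0\in\operatorname{int}K_0$. The set
$$B^*:=\{w\in K_0^*\mid\langle w,\gamma_0\rangle=1\}$$
is compact, convex and $n$-dimensional.

A *feasible set* is a non-empty closed convex set $Z\subset\mathbb R^N$, i.e. the solution set of a consistent linear semi-infinite system. Its set of *weakly efficient points* is
$$W(Z):=\{v\in Z\mid (v-\operatorname{int}K_0)\cap Z=\emptyset\}.$$
By the separation theorem, a point $v\in Z$ belongs to $W(Z)$ if and only if
$$\langle w,v\rangle=\min_{v'\in Z}\langle w,v'\rangle\quad\text{for some }w\in B^*.\tag{1.1}$$

A *scheme* with $k\ge1$ parameters and $m\ge0$ auxiliary variables consists of an open set $\Lambda\subset\mathbb R^k$, a compact Hausdorff space $T\ne\emptyset$, and a mapping
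$$\sigma:\Lambda\to C(T,\mathbb R^N\times\mathbb R^m\times\mathbb R\times\mathbb R),\qquad \sigma(\lambda)(t)=(a_t(\lambda),d_t(\lambda),\gamma_t(\lambda),b_t(\lambda)),$$
with $\gamma_t(\lambda)\ge0$. It assigns to each $\lambda\in\Lambda$ and each feasible set $Z$ the problem

**MP$(\lambda,Z)$.** Minimize $z$ over $(v,s,z)\in Z\times\mathbb R^m\times\mathbb R$ subject to the side-conditions
$$\underset{t\in T}{\forall}\quad G_t(v,s,z,\lambda):=\langle a_t(\lambda),v\rangle+\langle d_t(\lambda),s\rangle-\gamma_t(\lambda)z-b_t(\lambda)\le0 .$$

The *Slater condition* is part of the definition of a scheme: for each $\lambda$, some point of $\mathbb R^N\times\mathbb R^m\times\mathbb R$ satisfies all these inequalities strictly. We denote by $Q(\lambda,Z)$ the set of $v$-components of the minimal points of MP$(\lambda,Z)$. The auxiliary variables $s$ are determined by the minimization, and only $\lambda$ is chosen by the user.

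**Definition 1.1.** *(i) A scheme is a scalarization if, for every feasible set $Z$,*
$$\bigcup_{\lambda\in\Lambda}Q(\lambda,Z)=W(Z).$$

*(ii) A scheme has order $\alpha\in(0,1]$ if $\sigma$ is locally $\alpha$-Hölder for the maximum norm. It has order $\alpha\in(1,2]$ if $\sigma$ has a locally $(\alpha-1)$-Hölder derivative. It is affine if $\Lambda=\mathbb R^k$ and $\sigma$ is affine.*

The scalarization of [5] is affine and has no auxiliary variables. We prove that the least number of parameters of a scalarization is as follows, compare Theorem 4.7.

| Dependence on $\lambda$ | Auxiliary variables | Least $k$ |
|---|---|---|
| affine, or locally Lipschitz | admitted | $\lceil r/2\rceil$ |
| affine, or of order $2$ | none | $r-1$ |
| of order $0<\alpha<2$ | none | $\lfloor\alpha(r-1)/2\rfloor+1$ |

Thus the dimension $r-1$ is optimal for schemes of the kind used in [5]. With auxiliary variables it can be roughly halved, still with a linear parameter space, and it cannot be lowered further. For instance, four independent objectives require exactly two parameters.

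In § 2 we estimate the Hausdorff measure of the set of solutions of a parametric convex problem on a ball. The main point is that for $\alpha<2$ this measure vanishes in the critical dimension for almost every ball (Theorem 2.4). In § 3 we derive the lower bounds, and in § 4 we construct scalarizations which attain them. The new constructions use the convexity of $Z$, and the affine one has very many auxiliary variables. They are not proposed as numerical methods.

The number $r-1$ also occurs for weighted sums, and for the method of Pascoletti, Serafini [12] when the parameter is restricted to a hyperplane, compare Eichfelder [6]. General families of scalarizing functions are studied by Helfrich, Herzel, Ruzika, Thielen [8] with regard to their approximation quality. We know of no earlier determination of the least dimension. One can save parameters by composing weighted sums with a space-filling map. The maps with optimal Hölder exponent of Badger, Palmer [2] and Shchepin [13] give in this way $\lceil\alpha(r-1)\rceil$ parameters for $\alpha\le1$. This is about twice the least number, and it saves nothing in the Lipschitz case.

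Several of our tools come from elsewhere. The square root estimate (2.2) is standard, compare [3, § 4.4]. Lemma 2.2 rescales Minty's parametrization of monotone operators [10], and for $\alpha=2$ it is essentially his argument. Lemma 4.3 corrects a gradient by successively faster oscillations, as in Nash [11]. Lemma 4.5 uses the area terms of the Heisenberg group and was suggested by the vertical curves studied by Antonelli, Young [1].

## 2. PARAMETRIC MINIMIZATION PROBLEMS ON A BALL

Let $\Omega\subset\mathbb R^k$ be a bounded open cube and let $0<\alpha\le2$. We put
$$\beta:=\min(\alpha,1),\qquad\kappa:=2k/\alpha .$$
We write $U$ for the closed Euclidean unit ball of $\mathbb R^N$, $B(\lambda,\rho)$ for closed balls in $\mathbb R^k$, and $\mathcal H^\kappa$ for Hausdorff measure. A function $f:\mathbb R^N\times\Omega\to\mathbb R$ is called *$\alpha$-regular* in the following two cases:

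(i) $\alpha\le1$, and $f(v,\lambda)$ is convex in $v$ and $\alpha$-Hölder in $\lambda$, uniformly for $v$ in bounded sets;

(ii) $\alpha>1$, and $f$ is the supremum of a family of functions $\langle A(\lambda),v\rangle+A_0(\lambda)$ whose coefficients form a bounded set in $C^{1,\alpha-1}(\Omega)$.

For such an $f$ define
$$u(x,\lambda):=\min_{y\in U}\big(f(x-y,\lambda)+|y|^2\big),$$
and let $y(x,\lambda)=y_f(x,\lambda)$ be the unique minimal point. The function $u$ is continuous, convex in $x$, and $\beta$-Hölder in $\lambda$ uniformly for bounded $x$. The constants $C$ below may depend on $f$ and on a bounded set in which $x$ varies.

**Lemma 2.1.** *Let $P_i=(x_i,\lambda_i)$, $i=0,1$, and $P_\theta=(1-\theta)P_0+\theta P_1$, $0\le\theta\le1$. Then*
$$\begin{aligned}u(P_\theta)+\tfrac12\theta(1-\theta)|y(P_1)-y(P_0)|^2\le{}&(1-\theta)u(P_0)+\theta u(P_1)\\&+C\theta^\beta\big(|\lambda_1-\lambda_0|^\alpha+|\lambda_1-\lambda_0||x_1-x_0|\big)\end{aligned}\tag{2.1}$$
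*and*
$$|y(x,\lambda_1)-y(x,\lambda_0)|^2\le C|\lambda_1-\lambda_0|^\beta.\tag{2.2}$$
*If $p$ is a subgradient of $u(\cdot,\lambda)$ at $x$, then $y(x,\lambda)$ is the point of $U$ nearest to $p/2$.*

*Proof.* Put $y_i=y(P_i)$ and $v_i=x_i-y_i$. The subscript $\theta$ denotes convex combinations and $\Delta$ denotes differences. Consider
$$\Phi:=f(v_\theta,\lambda_\theta)-(1-\theta)f(v_0,\lambda_0)-\theta f(v_1,\lambda_1).$$

Case 1. $\alpha\le1$. Convexity of $f(\cdot,\lambda_\theta)$ and the Hölder condition give $\Phi\le C\theta^\alpha|\Delta\lambda|^\alpha$.

Case 2. $\alpha>1$. Taylor expansion at $\lambda_\theta$ gives
$$|A(\lambda_\theta)-(1-\theta)A(\lambda_0)-\theta A(\lambda_1)|\le C\theta(1-\theta)|\Delta\lambda|^\alpha,$$
and likewise for $A_0$. Moreover,
$$(1-\theta)\langle A(\lambda_0),v_0\rangle+\theta\langle A(\lambda_1),v_1\rangle=\langle(1-\theta)A(\lambda_0)+\theta A(\lambda_1),v_\theta\rangle+\theta(1-\theta)\langle\Delta A,\Delta v\rangle .$$
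We take the supremum over the family and use $|\Delta v|\le|\Delta x|+|\Delta y|$ and $|\Delta\lambda|^2\le C|\Delta\lambda|^\alpha$. This yields
$$\Phi\le C\theta(1-\theta)\big(|\Delta\lambda|^\alpha+|\Delta\lambda||\Delta v|\big)\le\tfrac12\theta(1-\theta)|\Delta y|^2+C\theta\big(|\Delta\lambda|^\alpha+|\Delta\lambda||\Delta x|\big).$$

In both cases (2.1) follows from $u(P_\theta)\le f(v_\theta,\lambda_\theta)+|y_\theta|^2$ and
$$|y_\theta|^2=(1-\theta)|y_0|^2+\theta|y_1|^2-\theta(1-\theta)|\Delta y|^2 .$$
The choice $\theta=1/2$, $x_0=x_1$ gives (2.2), since $u$ is $\beta$-Hölder in $\lambda$.

Finally, for $y=y(x,\lambda)$ and $y'\in U$ we have
$$\langle p,y'-y\rangle\le u(x+y'-y,\lambda)-u(x,\lambda)\le|y'|^2-|y|^2,$$
i.e. $|y-p/2|\le|y'-p/2|$. ∎

When $x$ is fixed, we write $V(\lambda):=u(x,\lambda)$ and $y(\lambda):=y(x,\lambda)$.

**Lemma 2.2.** *For each $x$ we have $\mathcal H^\kappa(y(\Omega))<\infty$. If $\alpha<2$, then $y$ maps Lebesgue null sets to $\mathcal H^\kappa$-null sets.*

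*Proof.* For $\alpha\le1$ both assertions follow from (2.2). Let $\alpha>1$, so that $V$ is Lipschitz. At a point $\lambda$ where $V$ is differentiable put $q(\lambda):=\nabla V(\lambda)$. Subtracting $V(\lambda)$ in (2.1), dividing by $\theta$ and letting $\theta\to0$, we obtain
$$\underset{\lambda'\in\Omega}{\forall}\quad V(\lambda')\ge V(\lambda)+\langle q(\lambda),\lambda'-\lambda\rangle+\tfrac12|y(\lambda')-y(\lambda)|^2-C_0|\lambda'-\lambda|^\alpha\tag{2.3}$$
with a constant $C_0>0$. Such points are dense and $y$ is continuous. By passing to limits we extend $q$ to a bounded function which satisfies (2.3) at every $\lambda\in\Omega$. Adding the inequalities for $\lambda$ and $\lambda'$ gives
$$|y(\lambda')-y(\lambda)|^2\le\langle q(\lambda')-q(\lambda),\lambda'-\lambda\rangle+2C_0|\lambda'-\lambda|^\alpha .$$

For $\rho>0$ define
$$\xi_\rho(\lambda):=\lambda+\frac{\rho^{2-\alpha}}{4C_0}\,q(\lambda).$$
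If $|\xi_\rho(\lambda')-\xi_\rho(\lambda)|\le\rho$ and $|\lambda'-\lambda|=\tau\rho$, then
$$|y(\lambda')-y(\lambda)|^2\le C_0\rho^\alpha(4\tau-4\tau^2+2\tau^\alpha)\le4C_0\rho^\alpha,$$
because $\tau^\alpha\le1+\tau^2$. For $\rho\le1$ the sets $\xi_\rho(\Omega)$ are uniformly bounded. Hence $y(\Omega)$ is covered by $C\rho^{-k}$ sets of diameter at most $C\rho^{\alpha/2}$, which proves the first assertion.

Now let $\alpha<2$ and let $I\subset\Omega$ be a cube of volume $|I|$. For small $\rho$, the set $\xi_\rho(I)$ lies in the concentric cube of twice the side length. The same covering gives $\mathcal H^\kappa(y(I))\le C|I|$, with $C$ independent of $I$. This implies the second assertion. ∎

**Lemma 2.3.** *Fix $x$. For almost every $\lambda_0\in\Omega$ there exist a number $M$ and an affine function $\ell$ with $\ell(\lambda_0)=V(\lambda_0)$ such that*
$$|V-\ell|\le M\rho^\alpha\quad\text{on }B(\lambda_0,4\rho)\subset\Omega\tag{2.4}$$
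*holds for a sequence of radii $\rho\to0$.*

*Proof.* For $\alpha\le1$ take $\ell$ constant. Let $\alpha>1$ and let $e_1,\dots,e_k$ be the unit vectors. By (2.3),
$$S_\rho(\lambda):=2kC_0+\rho^{-\alpha}\sum_{i=1}^k\big(V(\lambda+\rho e_i)+V(\lambda-\rho e_i)-2V(\lambda)\big)\ge0$$
wherever $S_\rho$ is defined. Let $\chi\ge0$ be smooth with compact support in $\Omega$. Transferring the second differences from $V$ to $\chi$ shows that $\int S_\rho\chi$ remains bounded as $\rho\to0$. By Fatou's lemma, for almost every $\lambda_0$ the numbers $S_\rho(\lambda_0)$ are bounded along some sequence $\rho\to0$.

Put $\ell(\lambda):=V(\lambda_0)+\langle q(\lambda_0),\lambda-\lambda_0\rangle$. By (2.3), $V(\lambda)-\ell(\lambda)\ge-C_0|\lambda-\lambda_0|^\alpha$. Along our sequence we therefore have $V-\ell\le M'\rho^\alpha$ at each of the $2k$ points $\lambda_0\pm\rho e_i$, with $M'$ depending on $\lambda_0$. At most $2k$ applications of (2.1) extend this bound, with a larger constant, to their convex hull. The hull contains $B(\lambda_0,\rho/\sqrt k)$, and it remains to rescale the radii. ∎

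**Theorem 2.4.** *Let $f$ be $\alpha$-regular with $\alpha<2$. Then $\mathcal H^\kappa(y(x,\Omega))=0$ for almost every $x\in\mathbb R^N$.*

*Proof.* By Alexandrov's theorem [7, § 6.4], a finite convex function on $\mathbb R^N$ has a second order Taylor expansion at almost every point. Since $u$ is continuous, the pairs $(x,\lambda)$ for which $u(\cdot,\lambda)$ has such an expansion at $x$ form a Borel set. The coefficients are limits of difference quotients, hence Borel functions. By Fubini's theorem, for almost every $x$ the expansion exists for almost every $\lambda$. Fix such an $x$ and put $p(\lambda):=\nabla_xu(x,\lambda)$.

By Egorov's theorem and Lemma 2.3, $\Omega$ is the union of a null set and countably many sets $E$ of the following kind. There are a number $M\ge1$ and a function $\varepsilon(\tau)\to0$ $(\tau\to0)$ such that the conclusion of Lemma 2.3 holds with this $M$ at each point of $E$, and such that for $\lambda\in E$ and $|h|\le1/M$
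$$0\le u(x+h,\lambda)-u(x,\lambda)-\langle p(\lambda),h\rangle\le M|h|^2,\tag{2.5}$$
$$|u(x+h,\lambda)-u(x-h,\lambda)-2\langle p(\lambda),h\rangle|\le\varepsilon(|h|)\,|h|^2.\tag{2.6}$$
By Lemma 2.2 it suffices to prove $\mathcal H^\kappa(y(E))=0$.

Fix $0<\theta<1$. Let $\lambda_0\in E$, and let $\rho\le1$ satisfy (2.4) as well as $2\rho^{\alpha/2}\le1/M$ and $\varepsilon(\rho^{\alpha/2})\le\theta$. From now on $C$ may depend on $M$, but not on $\theta$, $\lambda_0$, $\rho$. For $|h|=\rho^{\alpha/2}$ define
$$R_h(\lambda):=u(x+h,\lambda)-\ell(\lambda)-\langle p(\lambda_0),h\rangle .$$
We claim that
$$|R_h|\le C\rho^\alpha\quad\text{on }B(\lambda_0,2\rho).\tag{2.7}$$
In fact, $(x+h,\lambda)$ is the midpoint of $(x+2h,\lambda_0)$ and $(x,2\lambda-\lambda_0)$. The upper bound thus follows from (2.1), (2.4), (2.5) and $\rho|h|\le\rho^\alpha$. The lower bound then follows from
$$0\le R_h(\lambda_0)\le\tfrac12R_h(\lambda)+\tfrac12R_h(2\lambda_0-\lambda)+C\rho^\alpha .$$

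Let $\lambda,\lambda'\in E\cap B(\lambda_0,\rho)$ with $|\lambda'-\lambda|\le\theta\rho$. Then $\lambda'=(1-\theta)\lambda+\theta\lambda''$ with $|\lambda''-\lambda|\le\rho$. By (2.1) and (2.7),
$$R_h(\lambda')-R_h(\lambda)\le\theta\big(R_h(\lambda'')-R_h(\lambda)\big)+C\theta^\beta\rho^\alpha\le C\theta^\beta\rho^\alpha .$$
The same estimate holds with $\lambda,\lambda'$ interchanged, and for $-h$. Together with (2.6) this gives
$$|\langle p(\lambda')-p(\lambda),h\rangle|\le C\theta^\beta\rho^\alpha .$$
The direction of $h$ is arbitrary and the nearest point mapping onto $U$ is non-expansive. So the last assertion of Lemma 2.1 yields
$$|y(\lambda')-y(\lambda)|\le C\theta^\beta\rho^{\alpha/2}.$$

Consequently $y(E\cap B(\lambda_0,\rho))$ is covered by $C\theta^{-k}$ sets of at most this diameter. Its $\kappa$-dimensional Hausdorff content is therefore at most $C\theta^{\beta\kappa-k}\rho^k$.

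By Vitali's covering theorem, countably many disjoint balls $B(\lambda_0,\rho)\subset\Omega$ of this kind cover $E$ up to a null set. The image of that null set is negligible by Lemma 2.2. Thus the content of $y(E)$ is at most $C\theta^{\beta\kappa-k}|\Omega|$. Since $\alpha<2$, we have
$$\beta\kappa-k=k(2\beta/\alpha-1)>0,$$
and the assertion follows as $\theta\to0$. ∎

## 3. LOWER BOUNDS IN VECTOR OPTIMIZATION

In this section only the balls $x+U$ are needed as feasible sets. We consider a scheme of order $\alpha$ which satisfies
$$\underset{x\in\mathbb R^N}{\forall}\ \underset{\lambda\in\Lambda}{\forall}\quad Q(\lambda,x+U)\subset W(x+U).\tag{3.1}$$
For $\alpha\le1$ put $\bar k:=k$ and $\bar\lambda:=\lambda$. For $\alpha>1$ put $\bar k:=k+m$ and $\bar\lambda:=(\lambda,s)$.

**Lemma 3.1.** *There is a countable family of $\alpha$-regular functions, each with its own cube $\Omega\subset\mathbb R^{\bar k}$, with the following property. If $(v,s,z)$ is a minimal point of MP$(\lambda,x+U)$, then $x-v=y_f(x,\bar\lambda)$ for some member $f$ of the family.*

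*Proof.* Put $y:=x-v$. An interior point is not weakly efficient, so (3.1) gives $|y|=1$. It suffices to find $f$ in a fixed countable family and $\tau_0>0$ such that
$$\underset{v'\in\mathbb R^N}{\forall}\quad f(v',\bar\lambda)\ge f(v,\bar\lambda)+\tau_0\langle y,v'-v\rangle.\tag{3.2}$$
In fact, after adjoining all positive integer multiples to the family, we can assume $\tau_0\ge2$. For $y'\in U$ we have $\langle y,y-y'\rangle\ge0$, and hence
$$f(x-y',\bar\lambda)+|y'|^2\ge f(v,\bar\lambda)+2\langle y,y-y'\rangle+|y'|^2=f(v,\bar\lambda)+|y|^2+|y-y'|^2,$$
i.e. $y=y_f(x,\bar\lambda)$.

By John's multiplier rule [9], a non-trivial non-negative combination of the gradients of the objective function and of finitely many active constraints vanishes at $(v,s,z)$. We include the constraint $\frac12|v-x|^2\le\frac12$. Thus there are numbers $c,\tau\ge0$ and a finitely supported measure $\nu\ge0$ on the active indices, not all zero, with
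$$a_\nu(\lambda)=\tau y,\qquad d_\nu(\lambda)=0,\qquad\gamma_\nu(\lambda)=c .$$
Here the subscript $\nu$ denotes integration over $t$. Necessarily $\nu\ne0$, so we can assume that $\nu$ is a probability measure. For all $(v',s',z')$ we then have
$$G_\nu(v',s',z',\lambda)=\tau\langle y,v'-v\rangle-c(z'-z).\tag{3.3}$$

We claim $\tau>0$. If $\tau=c=0$, then (3.3) contradicts the Slater condition. If $\tau=0<c$, then the side-conditions alone imply $z'\ge z$. Hence $v\in Q(\lambda,v+U)$, which contradicts (3.1).

Put $G:=\max_{t\in T}G_t$. The functions below depend only on a positive integer $j$ and on an open cube $\Omega\ni\bar\lambda$ with rational vertices, whose closure lies in $\Lambda$, resp. $\Lambda\times\mathbb R^m$. So they form a countable family. We take $j\ge\max(|s|,|z|)$.

Case 1. $\alpha\le1$. If $c>0$, take also $j\ge1/c$ and define
$$f(v',\lambda'):=\min_{|s'|\le j,\ |z'|\le j}\big(z'+j\max(0,G(v',s',z',\lambda'))\big).$$
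Then $f(v,\lambda)\le z$. Since $j\max(0,G)\ge G_\nu/c$, (3.3) gives $f(v',\lambda)\ge z+(\tau/c)\langle y,v'-v\rangle$.

If $c=0$, define
$$f(v',\lambda'):=\min_{|s'|\le j,\ |z'|\le j}G(v',s',z',\lambda').$$
Then $f(v,\lambda)\le0$ and $f(v',\lambda)\ge\tau\langle y,v'-v\rangle$.

Both functions are convex in $v'$ and inherit the Hölder condition from $\sigma$. Thus they are $\alpha$-regular, and (3.2) holds.

Case 2. $\alpha>1$. If $c>0$, choose $\Omega$ and $j$ so that $\gamma_\nu\ge1/j$ on $\Omega$, and define
$$f(v',(\lambda',s')):=\sup_{\nu'}\frac{\langle a_{\nu'}(\lambda'),v'\rangle+\langle d_{\nu'}(\lambda'),s'\rangle-b_{\nu'}(\lambda')}{\gamma_{\nu'}(\lambda')}.$$
Here $\nu'$ runs through the finitely supported probability measures on $T$ with $\gamma_{\nu'}\ge1/j$ on $\Omega$. The coefficients are bounded in $C^{1,\alpha-1}(\Omega)$, so $f$ is $\alpha$-regular. The side-conditions give $f(v,\bar\lambda)\le z$. The choice $\nu'=\nu$ gives $f(v',\bar\lambda)\ge z+(\tau/c)\langle y,v'-v\rangle$.

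If $c=0$, take the $\alpha$-regular function $f(v',(\lambda',s')):=G(v',s',j,\lambda')$. Since $\gamma_t\ge0$ and $j\ge z$, we have $f(v,\bar\lambda)\le0$. By (3.3), $f(v',\bar\lambda)\ge\tau\langle y,v'-v\rangle$. So (3.2) holds in each case. ∎

**Theorem 3.2.** *Let a scheme of order $\alpha\in(0,2]$ satisfy (3.1), and put $Q_x:=\bigcup_{\lambda\in\Lambda}Q(\lambda,x+U)$. Then $Q_x$ has Hausdorff dimension at most $2\bar k/\alpha$ for every $x$. If $\alpha<2$, then $\mathcal H^{2\bar k/\alpha}(Q_x)=0$ for almost every $x$.*

*Proof.* By Lemma 3.1, $Q_x$ is contained in the union of the sets $x-y_f(x,\Omega)$, where $f$ runs through a countable family independent of $x$. Apply Lemma 2.2 and Theorem 2.4 with $\bar k$ in place of $k$. ∎

**Corollary 3.3.** *A scalarization of order $\alpha$ satisfies*
$$k>\frac{\alpha n}2\ \text{ if }0<\alpha\le1,\qquad k+m>\frac{\alpha n}2\ \text{ if }1<\alpha<2,\qquad k+m\ge n\ \text{ if }\alpha=2 .$$

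*Proof.* By (1.1), the set $Q_x=W(x+U)=\{x-y\mid y\in K_0^*,\ |y|=1\}$ has positive $\mathcal H^n$-measure for every $x$. Now apply Theorem 3.2. ∎

**Remark.** The question would degenerate if the scheme could be designed freely for one feasible set. Let $Z=U$. Since $W(U)$ is a Lipschitz image of an $n$-cube, a Peano curve gives a mapping $\varphi:[0,1]\to W(U)$ and an $\varepsilon>0$ with
$$\varphi((0,1))=W(U),\qquad\varepsilon|\varphi(\lambda)-\varphi(\mu)|^{2n}\le|\lambda-\mu|^2 .$$
For $\lambda\in(0,1)$, the side-conditions
$$\underset{\mu\in[0,1]}{\forall}\quad 2\mu\lambda-\mu^2+\varepsilon|v-\varphi(\mu)|^{2n}\le z$$
have the unique minimal point $(v,z)=(\varphi(\lambda),\lambda^2)$. They can be linearized by the tangent planes at the points of $U$. This scheme has one parameter, but it merely lists the solutions of a problem already solved.

## 4. EXAMPLES WITH THE LEAST NUMBER OF PARAMETERS

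Choose vectors $w_0,\dots,w_n$ and a compact convex set $D\subset\mathbb R^n$ such that
$$B^*=\{w(t)\mid t\in D\},\qquad w(t):=w_0+t_1w_1+\dots+t_nw_n .$$
With $Pv:=(\langle w_1,v\rangle,\dots,\langle w_n,v\rangle)$ we have $\langle w(t),v\rangle=\langle w_0,v\rangle+\langle t,Pv\rangle$.

**Lemma 4.1.** *Assume that each side-condition which contains $v$ or $z$ is a positive multiple of an inequality $\langle w(t),v\rangle-z\le\Psi(s,\lambda)$, where $t\in D$ and $\Psi$ may vary with the side-condition. Then $Q(\lambda,Z)\subset W(Z)$ for all $\lambda$ and $Z$.*

*Proof.* Let $(v,s,z)$ be feasible and let $v'\in Z\cap(v-\operatorname{int}K_0)$. Then $\varepsilon:=\min_{t\in D}\langle w(t),v-v'\rangle$ is positive and $(v',s,z-\varepsilon)$ is feasible. So $(v,s,z)$ is not minimal. ∎

All the schemes below have this form. It remains to show that they reach every weakly efficient point.

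**Example 4.2.** *The scalarization of* [4, 5].

In our coordinates it has the side-conditions
$$\underset{t\in D}{\forall}\quad\langle w(t),v\rangle-z\le\langle t,\lambda\rangle,\qquad\lambda\in\mathbb R^n .$$
Let $v\in W(Z)$. For $\lambda=Pv$ and $z=\langle w_0,v\rangle$ all side-conditions are active, and the one given by (1.1) shows that $(v,z)$ is minimal. So this is an affine scalarization with $k=n$ and $m=0$.

To save parameters we replace the linear functions $\langle t,\lambda\rangle$ by oscillating convex functions. Let $L\ge2$ be an integer and put $\eta:=2/L^2$. Let $\mathfrak A$ be the alphabet of all letters
$$\mathfrak a=(c,\varphi),\qquad c\in\big(L^{-1}\mathbb Z\cap[-2,2]\big)^n,\quad\varphi\in\{0,\pi/2\}^n .$$
It has $(8L+2)^n\le(10L)^n$ letters. Let $\Sigma$ be the compact space of all sequences $\omega=(\omega_0,\omega_1,\dots)$ of letters. For $t\in\mathbb R^n$ and $l\in\mathbb Z^n$ define
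$$\psi_{j,\mathfrak a}(t):=\eta^j\sum_{i=1}^nc_i\sin\big((L/2)^jt_i+\varphi_i\big),\qquad h_\omega:=\sum_{j=0}^\infty\psi_{j,\omega_j},$$
$$g_{l,\omega}(t):=h_\omega(t)+2|t|^2+\langle l,t\rangle,\qquad F_{l,\omega}(v):=\max_{t\in D}\big(\langle w(t),v\rangle-g_{l,\omega}(t)\big).$$
If $\omega$ and $\omega'$ first differ at the index $J$, then
$$\|h_{\omega'}-h_\omega\|_\infty\le8n\,\eta^J.\tag{4.1}$$

**Lemma 4.3.** *For each feasible set $Z$ and each $v\in W(Z)$ there exist $l$ and $\omega$ such that $v$ minimizes $F_{l,\omega}$ on $Z$.*

*Proof.* The Hessian of $\psi_{j,\mathfrak a}$ is diagonal, with entries of modulus at most $2\cdot2^{-j}$. Hence $h_\omega$ is of class $C^2$ and $g_{l,\omega}$ is convex.

Choose $t\in D$ such that $w(t)$ satisfies (1.1). Then choose $l\in\mathbb Z^n$ such that
$$\xi^0:=Pv-4t-l\in[-1,1]^n .$$
Suppose that $\xi^j\in[-1,1]^n$ has been defined. For each $i$ choose $\varphi_i\in\{0,\pi/2\}$ such that $\zeta_i:=\cos((L/2)^jt_i+\varphi_i)$ has modulus at least $1/2$. Then there is an admissible $c_i$ with $|\xi_i^j-c_i\zeta_i|\le1/L$. Put
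$$\omega_j:=(c,\varphi),\qquad\xi_i^{j+1}:=L(\xi_i^j-c_i\zeta_i)\in[-1,1].$$
We have $\nabla\psi_{j,\omega_j}(t)=L^{-j}\xi^j-L^{-j-1}\xi^{j+1}$. Summation gives $\nabla h_\omega(t)=\xi^0$, i.e. $\nabla g_{l,\omega}(t)=Pv$.

By convexity, the maximum which defines $F_{l,\omega}(v)$ is attained at $t$. Thus, for $v'\in Z$,
$$F_{l,\omega}(v')\ge\langle w(t),v'\rangle-g_{l,\omega}(t)\ge\langle w(t),v\rangle-g_{l,\omega}(t)=F_{l,\omega}(v).\qquad∎$$

The $j$-th letter changes the gradient by about $L^{-j}$, but the function only by about $(2/L^2)^j$. This is the source of the factor $1/2$ in our results.

Next we embed $\Sigma$ into $\mathbb R^k$. Put
$$\delta:=(10L)^{-n/k},\qquad\rho:=\frac{\delta}{8\sqrt k}.$$
The grid $\delta\mathbb Z^k\cap[0,1]^k$ has at least $(10L)^n$ points, so we can choose distinct grid points $x_{\mathfrak a}$, $\mathfrak a\in\mathfrak A$. For a sequence or a finite word $\omega$ define $\mu(\omega):=\sum_j\rho^jx_{\omega_j}$. If two sequences, or two words of equal length, first differ at the index $J$, then
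$$\mu(\omega')-\mu(\omega)=\rho^J\big(x_{\omega'_J}-x_{\omega_J}+\zeta\big),\qquad|\zeta|\le2\sqrt k\,\rho=\delta/4.\tag{4.2}$$

**Example 4.4.** *A scalarization of order $\alpha<2$ with $k>\alpha n/2$ and $m=0$.*

Since $\alpha n/k<2$, we can choose $L$ so large that $\eta\le\rho^\alpha/2$. Let $\chi$ be a smooth function on $\mathbb R^k$ which equals $1$ for $|\lambda|\le1/4$ and vanishes for $|\lambda|\ge1/3$. Define
$$H_j(t,\lambda):=\sum_{\omega\in\mathfrak A^{j+1}}\chi\Big(\frac{\lambda-\mu(\omega)}{\delta\rho^j}\Big)\psi_{j,\omega_j}(t),\qquad H:=\sum_{j=0}^\infty H_j .$$

By (4.2), the centres in $H_j$ are at least $\frac34\delta\rho^j$ apart. So the terms of $H_j$ have disjoint supports in $\lambda$. As a mapping $\mathbb R^k\to C(D)$, $H_j$ therefore has derivatives of order $i=0,1,2$ bounded by $C\eta^j\rho^{-ij}$. By interpolation, its Hölder norm of order $\alpha$ is at most $C\eta^j\rho^{-\alpha j}\le C2^{-j}$. Hence $H$ has order $\alpha$.

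For $\omega\in\Sigma$, the point $\mu(\omega)$ lies within $\delta\rho^j/4$ of $\mu(\omega_0,\dots,\omega_j)$. Consequently $H(\cdot,\mu(\omega))=h_\omega$.

Choose a ball which contains $\mu(\Sigma)$ and outside of which $H$ vanishes. Let $\chi_0$ be smooth, compactly supported, and equal to $1$ on this ball. Choose points $\lambda_l\in\mathbb R^k$, $l\in\mathbb Z^n$, such that the sets $\lambda_l+\operatorname{supp}\chi_0$ have mutual distance at least $1$. Define
$$b_t(\lambda):=2|t|^2+\sum_{l\in\mathbb Z^n}\big(H(t,\lambda-\lambda_l)+\chi_0(\lambda-\lambda_l)\langle l,t\rangle\big).$$
The sum is locally finite. Hence the side-conditions
$$\underset{t\in D}{\forall}\quad\langle w(t),v\rangle-z\le b_t(\lambda)$$
define a scheme of order $\alpha$ on $\mathbb R^k$; the Slater condition holds for large $z$.

For $\lambda=\lambda_l+\mu(\omega)$ we have $b_t(\lambda)=g_{l,\omega}(t)$. So $Q(\lambda,Z)$ is the set of minimal points of $F_{l,\omega}$ on $Z$. By Lemmas 4.1 and 4.3, the scheme is a scalarization.

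For an affine scheme the cut-off functions are not available. The following lemma allows auxiliary variables to take their place.

**Lemma 4.5.** *Assume $\eta\le\rho/400$ and put $m:=\#\mathfrak A+k$. There exist points $S(\omega)\in\mathbb R^m$ and affine mappings $\Pi_\omega:\mathbb R^m\to\mathbb R^k$, both continuous in $\omega$, such that*
$$\underset{\omega,\omega'\in\Sigma}{\forall}\quad\big\langle\Pi_\omega(S(\omega')),\,\mu(\omega')-\mu(\omega)\big\rangle\ge\|h_{\omega'}-h_\omega\|_\infty .$$

*Proof.* Put $\vartheta:=1/20$ and define the antisymmetric kernel
$$\Gamma(\mathfrak a,\mathfrak b):=\frac{x_{\mathfrak a}-x_{\mathfrak b}}{|x_{\mathfrak a}-x_{\mathfrak b}|}\quad(\mathfrak a\ne\mathfrak b),\qquad\Gamma(\mathfrak a,\mathfrak a):=0 .$$
Write $s=((s_{\mathfrak a})_{\mathfrak a\in\mathfrak A},s_0)$ with $s_0\in\mathbb R^k$, and set
$$S_{\mathfrak a}(\omega):=\sum_{i:\ \omega_i=\mathfrak a}\vartheta^i,\qquad S_0(\omega):=\sum_{i>j}\vartheta^{i+j}\Gamma(\omega_i,\omega_j),$$
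$$\Pi^0_\omega(s):=\sum_{\mathfrak a\in\mathfrak A}s_{\mathfrak a}\sum_{j\ge0}\vartheta^j\Gamma(\mathfrak a,\omega_j)-s_0+S_0(\omega).$$
All series converge uniformly in $\omega$, which gives continuity. By antisymmetry,
$$\begin{aligned}\Pi^0_\omega(S(\omega'))={}&\sum_i\vartheta^{2i}\Gamma(\omega'_i,\omega_i)+\sum_{i>j}\vartheta^{i+j}\big(\Gamma(\omega'_i,\omega_j)-\Gamma(\omega'_i,\omega'_j)\big)\\&+\sum_{i<j}\vartheta^{i+j}\big(\Gamma(\omega'_i,\omega_j)-\Gamma(\omega_i,\omega_j)\big).\end{aligned}$$

For $\omega=\omega'$ there is nothing to prove. Otherwise let $J$ be the first index at which the sequences differ, and let $\Gamma_J$ be the unit vector $\Gamma(\omega'_J,\omega_J)$. Every term with an index smaller than $J$ vanishes. Hence
$$\Pi^0_\omega(S(\omega'))=\vartheta^{2J}(\Gamma_J+\zeta'),\qquad|\zeta'|\le2\big((1-\vartheta)^{-2}-1\big)\le\tfrac14 .$$
By (4.2),
$$\mu(\omega')-\mu(\omega)=\rho^J|x_{\omega'_J}-x_{\omega_J}|\,(\Gamma_J+\zeta''),\qquad|\zeta''|\le\tfrac14 .$$
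The scalar product of these two vectors is at least $\frac7{16}\delta(\rho\vartheta^2)^J\ge\frac7{16}\delta\eta^J$. In view of (4.1), $\Pi_\omega:=(20n/\delta)\,\Pi_\omega^0$ has the required property. ∎

**Example 4.6.** *An affine scalarization with $k>n/2$.*

Since $n/k<2$, we can choose $L$ so large that $\eta\le\rho/400$. Let $C_1$ be a strict upper bound for all $|S(\omega')|$ and $|\Pi_\omega(S(\omega'))|$. We choose new points $\lambda_l\in\mathbb R^k$ with $|\lambda_l|\ge1+|l|$, such that the points $\mu_{l,\omega}:=\lambda_l+\mu(\omega)$ satisfy
$$|\mu_{l',\omega'}-\mu_{l,\omega}|^2-C_1|\mu_{l',\omega'}-\mu_{l,\omega}|\ge\max_{t\in D}|g_{l',\omega'}(t)-g_{l,\omega}(t)|\tag{4.3}$$
for all $l\ne l'$ and all $\omega,\omega'$. For this it suffices to enumerate $\mathbb Z^n$ and to take each point far enough from its predecessors.

Consider the side-conditions $-C_1\le s_i\le C_1$, $i=1,\dots,m$, together with
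$$\langle w(t),v\rangle-g_{l,\omega}(t)+2\langle\mu_{l,\omega},\lambda\rangle-|\mu_{l,\omega}|^2-\langle\Pi_\omega(s),\lambda-\mu_{l,\omega}\rangle\le z\tag{4.4}$$
for all $(t,l,\omega)\in D\times\mathbb Z^n\times\Sigma$. These are linear inequalities in $(v,s,z)$ whose coefficients are affine in $\lambda\in\mathbb R^k$.

We first check that they define a scheme. Divide (4.4) by $|\lambda_l|^2$. As $|l|\to\infty$, the coefficients converge to those of the inequality $-1\le0$, uniformly in $t$, $\omega$ and bounded $\lambda$. We attach this inequality to the point at infinity of the one-point compactification of $D\times\mathbb Z^n\times\Sigma$. Adding $2m$ isolated points for the bounds on $s$, we obtain a compact space $T$ and an affine mapping $\sigma$.

For $v=0$, $s=0$ and fixed $\lambda$, the left side of (4.4) tends uniformly to $-\infty$ as $|l|\to\infty$. So it is bounded above, and the Slater condition holds with a large $z$.

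Now let $\lambda=\mu_{l',\omega'}$. Whatever $s$ is, the inequalities (4.4) with $(l,\omega)=(l',\omega')$ state that
$$F_{l',\omega'}(v)+|\lambda|^2\le z.\tag{4.5}$$
For $s=S(\omega')$, (4.5) implies all the other side-conditions. In fact, the left side of (4.4) is then equal to
$$\langle w(t),v\rangle+|\lambda|^2-\Big[g_{l,\omega}(t)+|\lambda-\mu_{l,\omega}|^2+\big\langle\Pi_\omega(S(\omega')),\lambda-\mu_{l,\omega}\big\rangle\Big].$$
The bracket is at least $g_{l',\omega'}(t)$. This follows from Lemma 4.5 if $l=l'$, and from (4.3) if $l\ne l'$.

Hence $Q(\lambda,Z)$ is the set of minimal points of $F_{l',\omega'}$ on $Z$. By Lemmas 4.1 and 4.3, the scheme is a scalarization.

**Remark.** Infinitely many side-conditions are indispensable for an affine scalarization with $k<n$. For any scalarization, $Q(\lambda,U)$ is a convex subset of the unit sphere, so it has at most one point. If $T$ is finite and $\sigma$ is affine, this point is a semialgebraic function of $\lambda$. Its range $W(U)$ then has dimension at most $k$, i.e. $k\ge n$.

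An affine scheme has every order $\alpha\le2$, and $\lfloor n/2\rfloor+1=\lceil r/2\rceil$. Thus Corollary 3.3 and Examples 4.6, 4.2 and 4.4 give the

**Theorem 4.7.** *Let $K_0\subset\mathbb R^N$ be a closed convex cone with non-empty interior and $r=\dim\operatorname{span}K_0^*\ge2$. For scalarizations in the sense of Definition 1.1 the following holds.*

*(i) There is an affine scalarization with $\lceil r/2\rceil$ parameters and finitely many auxiliary variables. No locally Lipschitz scalarization has fewer parameters, whatever the number of its auxiliary variables.*

*(ii) The least number of parameters of a scalarization of order $2$ without auxiliary variables is $r-1$, and it is attained by an affine scheme. More generally, every scalarization of order $2$ satisfies $k+m\ge r-1$.*

*(iii) For $0<\alpha<2$, the least number of parameters of a scalarization of order $\alpha$ without auxiliary variables is*
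$$\left\lfloor\frac{\alpha(r-1)}2\right\rfloor+1 .$$
*It is attained with $\Lambda=\mathbb R^k$ and with only the right-hand side depending on $\lambda$. For $\alpha\le1$, auxiliary variables do not lower this number.*
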